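# Sharp second-order theory for the sequential one-step estimator by sub-sampling in canonical generalised linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Massive data sets often have to be analysed a small piece at a time. The sequential one-step (SOS) estimator of Wang et al. (2022) reads $K$ random blocks of $n$ records out of $N$, where $n\to\infty$ and $n/N\to0$, and takes one Newton step on each. Its existing theory assumes a fixed dimension $p$, Gaussian covariates and $\log K=o(n)$. We study the same estimator in correctly specified canonical generalised linear models with well-conditioned sub-Gaussian covariates and a coefficient vector of bounded norm. In logistic-type models, $p$ may grow subject to $p\log^3n=o(n)$ and $p^3=O(nN)$. In Poisson-type models, $p$ is bounded. Under a small-ball condition, which Gaussian covariates satisfy, $K$ is unrestricted; otherwise we need $\log\min(K,N)=o(n)$. We reduce the bound on the remainder to $O_p[p\{(1+\log K)/(nK)+1/N\}]$, show that this order cannot be improved, and find the leading bias. The bias created by sequential updating has the opposite sign to that of maximum likelihood, and the two cancel after about $\log(N/n)$ passes over the data. For logistic regression with $n\asymp N^{4/5}$, SOS stopped at this point gives asymptotically normal linear contrasts with the whole-sample variance when $p=o(N^{3/5}/\log N)$. The whole-sample maximum likelihood estimator in general needs $p=o(N^{1/2})$.

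**KEYWORDS**

bias cancellation, diverging dimension, massive data, one-step estimator, sub-sampling

## 1 | INTRODUCTION

Logistic regression is routinely fitted to customer records that are too numerous for the memory of one computer. Such records also carry many variables. A useful theory should therefore say how small a sub-sample can be, how often the data can be revisited, and how many covariates can be included.

Two groups of methods address the memory constraint. Distributed methods spread the data over many machines and aim to reproduce the whole-sample estimator (Chen et al., 2022; Jordan et al., 2019; Zhang et al., 2013). Sub-sampling methods use one machine. The simplest of them averages estimators computed on sub-samples of size $n$, and inherits their bias of order $1/n$. This bias can be reduced (Wu et al., 2023; Zou et al., 2021), but those results still need $n$ to grow as a power of the whole sample size $N$ for full efficiency. The same holds for the single whole-sample gradient correction of Su and Wang (2024).

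Wang et al. (2022) avoided this requirement with the sequential one-step (SOS) estimator. It draws $K$ sub-samples by the sequential addressing method of Pan et al. (2021), and on each it takes one Newton step from the running average. For a fixed dimension $p$, Gaussian covariates and $\log K=o(n)$, their Theorem 1 gives asymptotic normality with variance factor $1/(nK)+1/N$. It bounds the remainder after the linear term by

$$O_p\Big[\Big\{\frac{\log K}{n}\Big(\frac1{nK}+\frac1N\Big)\Big\}^{1/2}\Big].\tag{1}$$

We know of no later sharpening of that theorem. Efficiency results for renewable and streaming Newton estimators (Bercu et al., 2020; Godichon-Baggioni et al., 2026; Luo & Song, 2020) concern different recursions. These accumulate curvature information and receive fresh data at every step. SOS inverts the Hessian of a single sub-sample, and its sub-samples overlap and recur.

In this work, we strengthen the theorem of Wang et al. for canonical generalised linear models, under conditions (C1)–(C4) below.

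First, we remove the restriction on $K$ for covariates that satisfy a small-ball condition, including Gaussian ones. Other sub-Gaussian covariates, such as dummy variables, are covered when $\log\min(K,N)=o(n)$.

Second, for fixed $p$ we replace (1) by $O_p\{(1+\log K)/(nK)+1/N\}$. This order is exact whenever $K\to\infty$ and the maximum likelihood estimator (MLE) has a non-zero first-order bias.

Third, for logistic-type models we let $p$ grow, subject to $p\log^3n=o(n)$ and $p^3=O(nN)$. We show that for large $K$ the leading bias is

$$\Big\{\frac1N-\frac{(1+o(1))\log K}{nK}\Big\}\,b,$$

where $b/N$ is the classical bias of the whole-sample MLE (Cordeiro & McCullagh, 1991). The bias thus vanishes at a value of $K$ that depends only on $N/n$.

The last point matters in high dimensions. The MLE generally needs $p^2=o(N)$ for centred asymptotic normality (Portnoy, 1988; Lin et al., 2024). Lin et al. (2024) reached $p^{3/2}=o(N)$, up to logarithms, with a jackknife based on $N$ leave-one-out fits. We show that unmodified SOS passes the barrier $p^2\asymp N$ if $n$ and $K$ are suitably chosen. A simple extrapolation reaches the jackknife range up to logarithms when $n$ is within a logarithmic factor of $N$. We do not go beyond that range.

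Section 2 states the results, Section 3 specialises them to logistic regression, and Section 4 concludes. All proofs are in the appendices.

## 2 | SOS ESTIMATOR BY SUB-SAMPLING

### 2.1 | Basic notations

Let $(X_i,Y_i)$, $1\le i\le N$, be independent copies of $(X,Y)$ with $X\in\mathbb R^p$. Given $X$, the response has density $\exp\{y\eta-\psi(\eta)\}$ with respect to a fixed measure, where $\eta=X^\top\beta_0$ and $\psi$ is finite on $\mathbb R$. The log-likelihood of an index set $\mathcal S$ is $\ell_{\mathcal S}(\beta)=\sum_{i\in\mathcal S}\{Y_iX_i^\top\beta-\psi(X_i^\top\beta)\}$. Put

$$\Sigma=[E\{\psi''(\eta)XX^\top\}]^{-1},\qquad b=-\tfrac12\,\Sigma\,E\{\psi'''(\eta)(X^\top\Sigma X)X\}.$$

Limits are taken as $N\to\infty$. The quantities $n,K,p,\beta_0$ and the law of $X$ may depend on $N$. Throughout, $a$ is a non-random unit vector, which may also depend on $N$, and $\sigma_a^2=a^\top\Sigma a$.

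### 2.2 | SOS estimator

There are $M=N-n+1$ windows $\mathcal W_m=\{m,\dots,m+n-1\}$. Starting points $m_1,m_2,\dots$ are drawn uniformly from $\{1,\dots,M\}$, independently of each other and of the data. The $k$th sub-sample is $\mathcal S_k=\mathcal W_{m_k}$. Let $\bar\beta_1$ be the MLE on $\mathcal S_1$. For $k\ge2$, set

$$\hat\beta_k=\bar\beta_{k-1}-\{\ddot\ell_{\mathcal S_k}(\bar\beta_{k-1})\}^{-1}\dot\ell_{\mathcal S_k}(\bar\beta_{k-1}),\qquad \bar\beta_k=\frac{(k-1)\bar\beta_{k-1}+\hat\beta_k}{k}.$$

The SOS estimator is $\bar\beta_K$. As in Wang et al. (2022), its linear term and remainder are defined by

$$\bar U_K=\frac1K\sum_{k=1}^K\{\ddot\ell_{\mathcal S_k}(\beta_0)\}^{-1}\dot\ell_{\mathcal S_k}(\beta_0),\qquad \bar\beta_K-\beta_0=-\bar U_K+\Delta_K.$$

### 2.3 | Theoretical properties of the SOS estimator

We use the following conditions, in which $C_0$ and $\alpha$ are fixed positive constants.

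(C1) $n\to\infty$, $n/N\to0$, $p\log^3n=o(n)$ and $p^3=O(nN)$.

(C2) $\|\beta_0\|\le C_0$. For every unit vector $u$, $E\exp\{(u^\top X)^2/C_0\}\le2$ and $E(u^\top X)^2\ge1/C_0$.

(C3) $\psi''(t)\ge C_0^{-1}e^{-C_0|t|}$ for all $t$. In addition, either (a) $|\psi^{(j)}(t)|\le C_0$ for $j=2,3,4$, or (b) $|\psi^{(j)}(t)|\le C_0e^{C_0|t|}$ for $j=2,3,4$ and $p$ is bounded.

(C4) Either (a) $P(|u^\top X|\le t)\le C_0t^\alpha$ for all unit $u$ and all $t>0$, or (b) $\log\min(K,N)=o(n)$.

The third requirement in (C1) is optimal up to the logarithmic factor, since every sub-sample Hessian is singular if $p>n$. The fourth follows from the third whenever $p^2=O(N)$. Condition (C3a) covers logistic regression and (C3b) covers Poisson regression. Gaussian covariates with a bounded mean vector and covariance eigenvalues bounded above and away from zero satisfy (C2) and (C4a), with or without an intercept. Some condition like (C4) is needed. If a covariate vanishes with a fixed probability $\pi$, then a window has a singular Hessian with probability at least $\pi^n$.

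**Remark.** Wang et al. (2022) state their theorem for a general likelihood. Their proof uses that each summand of $\bar U_K$ has mean zero given the covariates, which is true for canonical links and can fail otherwise. For exponential responses with mean $e^\beta$ and $\beta_0=0$, a summand equals $1/\bar Y-1$, with $\bar Y$ the sub-sample mean, and has expectation $1/(n-1)$. This is why we work with canonical links, which include both of their model examples.

Let $h_K=\sum_{k=1}^K1/k$, with $h_0=0$, and define

$$\tau_K^2=\frac1{nK}+\frac1N,\qquad \rho_K=\frac{h_K}{nK}+\frac1N,\qquad c_K=\frac1N-\frac{h_{K-1}-1}{nK}.$$

Also let $\gamma=(p\log^3n/n)^{1/2}$ and $\mu=(n/N)^{1/2}$. Both tend to zero under (C1).

**Theorem 1.** *Let $K\ge1$ be any sequence for which (C1)–(C4) hold. Then $\bar\beta_K$ is well defined with probability tending to one, and:*

1. *$a^\top\bar U_K/(\tau_K\sigma_a)\to_dN(0,1)$. Under (C4a), we also have $E\bar U_K=0$ and $\mathrm{var}(a^\top\bar U_K)=\tau_K^2\sigma_a^2\{1+o(1)\}$.*
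2. *$\|\Delta_K\|=O_p(p\rho_K)$.*
3. *$a^\top\Delta_K=c_K\,a^\top b+O_p\{\sqrt p\,\tau_K^2+(\gamma+\mu)p\rho_K\}$.*

*In particular, if $p\rho_K=o(\tau_K)$, which is automatic for bounded $p$, then*

$$a^\top(\bar\beta_K-\beta_0)/(\tau_K\sigma_a)\to_dN(0,1).\tag{2}$$

Appendix B.1 contains the proof. For fixed $p$ and $K\to\infty$, the rate $\rho_K$ is always of smaller order than (1). When $nK=O(N)$, the gain is a factor of order $(K/\log K)^{1/2}$. For inference, $\Sigma$ may be replaced by $\{-n^{-1}\ddot\ell_{\mathcal S_1}(\bar\beta_1)\}^{-1}$, which is consistent in spectral norm by Lemma 3 and Step 1 of the proof.

The next result shows that Theorem 1 is sharp. Its last part is a version of the known barrier for the whole-sample MLE $\hat\beta_{\rm mle}$, and is included for comparison.

**Proposition 1.** *Assume (C1)–(C4) and $K\to\infty$.*

1. *If $p$, $\beta_0$ and the law of $X$ are fixed and $b\ne0$, then $\rho_K/\|\Delta_K\|=O_p(1)$.*
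2. *If $\liminf|a^\top b|/p>0$ and $\liminf|nK/(N\log K)-1|>0$, then (2) holds if and only if $p\rho_K=o(\tau_K)$.*
3. *If $\liminf|a^\top b|/p>0$, then $\sqrt N\,a^\top(\hat\beta_{\rm mle}-\beta_0)/\sigma_a\to_dN(0,1)$ if and only if $p^2=o(N)$.*

The proof is given in Appendix B.2. When $nK=O(N)$, the criterion in part 2 reads $p^2\log^2K=o(nK)$.

Part 2 excludes the case $nK\sim N\log K$, in which the two terms of $c_K$ cancel. To exploit this case, define

$$K_*=\min\{K\ge N/n:\ nK\ge N(h_{K-1}-1)\}.$$

For other values of $K$, the bias can be removed by extrapolating from $\bar\beta_1$, in the manner of the jackknife and of Zhang et al. (2013). Let $\iota_k\in\mathbb R^N$ equal $1/n$ on $\mathcal S_k$ and zero elsewhere, and let $\omega_k=k^{-1}\sum_{j\le k}\iota_j$. Define

$$\hat c_K=\|\omega_K\|^2-\frac1K\sum_{k=2}^K\frac{\|\iota_k-\omega_{k-1}\|^2}{k},\qquad \tilde\beta_K=\frac{\bar\beta_K-n\hat c_K\bar\beta_1}{1-n\hat c_K}.$$

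The number $\hat c_K$ depends only on the starting points, so no further data are read.

**Theorem 2.** *Assume (C1)–(C4).*

1. *We have $K_*\sim(N/n)\log(N/n)$. If $K=K_*$, $p^3\log^3n=o(nN)$ and $p^2n=o(N^2)$, then*
$$\sqrt N\,a^\top(\bar\beta_{K_*}-\beta_0)/\sigma_a\to_dN(0,1).$$
2. *If $K\to\infty$ and $\gamma p\rho_K=o(\tau_K)$, then $a^\top(\tilde\beta_K-\beta_0)/(\tau_K\sigma_a)\to_dN(0,1)$. For $K\ge K_*$, we have $\tau_K^2\sim1/N$, and the condition is equivalent to $p^3\log^3n=o(nN)$.*

This theorem is proved in Appendix B.3. Under (C3a), part 1 allows $p=o(N^{3/5}/\log N)$ when $n\asymp N^{4/5}$. Part 2 allows $p=o(N^{2/3}/\log^{4/3}N)$ when $n\asymp N/\log N$ and $K\ge K_*$.

## 3 | APPLICATION TO LOGISTIC REGRESSION

We check that the hypothesis on $a^\top b$ in Proposition 1 holds in a standard model. Let $\psi(t)=\log(1+e^t)$, $X\sim N(0,I_p)$ and $\beta_0=sa$ for a fixed $s>0$. Write $Z=a^\top X$ and $v_j=E\{\psi''(sZ)Z^j\}$. Then $\Sigma^{-1}=v_2aa^\top+v_0(I-aa^\top)$, and

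$$a^\top b=-\frac1{2v_2}\Big[\frac{E\{\psi'''(sZ)Z^3\}}{v_2}+(p-1)\frac{E\{\psi'''(sZ)Z\}}{v_0}\Big].$$

Since $t\psi'''(t)<0$ for $t\ne0$, both expectations are negative. Thus $a^\top b$ is positive and of exact order $p$.

Take $n\asymp N^{0.8}$ and $p\asymp N^{0.55}$, and consider $\sqrt N\,a^\top(\bar\beta_K-\beta_0)/\sigma_a$. By Theorems 1 and 2, it tends in probability to $-\infty$ if $K\sim K_*/2$ and to $+\infty$ if $K\ge2K_*$. At $K=K_*$, it is asymptotically standard normal. For the whole-sample MLE, the same statistic tends to $+\infty$ by (B7). Here SOS stopped at $K_*$ gives asymptotically valid Wald intervals, and the whole-sample fit does not.

## 4 | CONCLUDING REMARKS

Under (C1)–(C4), we have determined the order of the SOS remainder and its leading bias. The restriction on $K$ can be dropped under (C4a) because SOS depends on the sub-samples through running averages, so the worst sub-sample need not be controlled. The bias formula shows that $K$ is a statistical tuning parameter as well as a computational budget.

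Three questions remain open. We have not treated Poisson regression with growing $p$. We do not know whether the requirement $p^3=O(nN)$ can be removed from Theorem 1. Finally, the conditions of Theorem 2 are only shown to be sufficient, and a third-order expansion might weaken them.

## REFERENCES

Adamczak, R., Litvak, A.E., Pajor, A. & Tomczak-Jaegermann, N. (2010) Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *Journal of the American Mathematical Society*, 23, 535–561.

Bercu, B., Godichon-Baggioni, A. & Portier, B. (2020) An efficient stochastic Newton algorithm for parameter estimation in logistic regressions. *SIAM Journal on Control and Optimization*, 58, 348–367.

Chen, X., Liu, W. & Zhang, Y. (2022) First-order Newton-type estimator for distributed estimation and inference. *Journal of the American Statistical Association*, 117, 1858–1874.

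Cordeiro, G.M. & McCullagh, P. (1991) Bias correction in generalized linear models. *Journal of the Royal Statistical Society: Series B*, 53, 629–643.

Godichon-Baggioni, A., Portier, B. & Sallé, G. (2026) Complexity reduction in online stochastic Newton methods with potential O(Nd) total cost. arXiv:2602.05460.

Jordan, M.I., Lee, J.D. & Yang, Y. (2019) Communication-efficient distributed statistical inference. *Journal of the American Statistical Association*, 114, 668–681.

Lin, L., Su, F., Mou, W., Ding, P. & Wainwright, M.J. (2024) When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Luo, L. & Song, P.X.-K. (2020) Renewable estimation and incremental inference in generalized linear models with streaming data sets. *Journal of the Royal Statistical Society: Series B*, 82, 69–97.

Mourtada, J. (2022) Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 50, 2157–2178.

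Pan, R., Zhu, Y., Guo, B., Zhu, X. & Wang, H. (2021) A sequential addressing subsampling method for massive data analysis under memory constraint. arXiv:2110.00936.

Portnoy, S. (1988) Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics*, 16, 356–366.

Su, M. & Wang, R. (2024) Subsampled one-step estimation for fast statistical inference. arXiv:2407.13446.

Tropp, J.A. (2016) The expected norm of a sum of independent random matrices: an elementary approach. In: *High dimensional probability VII*. Birkhäuser.

Vershynin, R. (2018) *High-dimensional probability*. Cambridge University Press.

Wang, F., Huang, D., Gao, T., Wu, S. & Wang, H. (2022) Sequential one-step estimator by sub-sampling for customer churn analysis with massive data sets. *Journal of the Royal Statistical Society: Series C*, 71, 1753–1786.

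Welford, B.P. (1962) Note on a method for calculating corrected sums of squares and products. *Technometrics*, 4, 419–420.

Wu, S., Zhu, X. & Wang, H. (2023) Subsampling and jackknifing: a practically convenient solution for large data analysis with limited computational resources. arXiv:2304.06231.

Zhang, Y., Duchi, J.C. & Wainwright, M.J. (2013) Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research*, 14, 3321–3363.

Zou, T., Li, X., Liang, X. & Wang, H. (2021) On the subbagging estimation for massive data. arXiv:2103.00631.

## APPENDIX A. USEFUL LEMMAS

Conditions (C1)–(C4) are in force and $N$ is large. The constants $C,c>0$ do not depend on $N$, $k$ or $K$. Matrix norms are spectral unless marked otherwise.

By (C2) and the Cauchy–Schwarz inequality, there is a constant $\kappa$ with $E[XX^\top1\{|\eta|\le\kappa\}]\succeq cI$. Together with (C3), this shows that the eigenvalues of $\Sigma$ are bounded above and away from zero. All the estimators, $\bar U_K$ and $b$ are equivariant under $X\mapsto\Sigma^{1/2}X$, $\beta\mapsto\Sigma^{-1/2}\beta$. After enlarging $C_0$, we therefore assume $\Sigma=I$.

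Put $\eta_i=X_i^\top\beta_0$, $\varepsilon_i=Y_i-\psi'(\eta_i)$ and $\xi_i=\varepsilon_iX_i$. Then $E(\varepsilon_i\mid X_i)=0$, $E\xi_i\xi_i^\top=I$, and

$$\log E(e^{t\varepsilon_i}\mid X_i)=\psi(\eta_i+t)-\psi(\eta_i)-t\psi'(\eta_i).$$

Under (C3a), $\varepsilon_i$ is thus conditionally sub-Gaussian with a bounded variance proxy. Under (C3b), taking $t=\pm e^{-C_0|\eta_i|/2}$ gives $E(|\varepsilon_i|^j\mid X_i)\le C_je^{jC_0|\eta_i|/2}$. In both cases, $a^\top\xi_i$ and $\|\xi_i\|/\sqrt p$ have bounded moments of every order.

Write

$$\nu=(p/n)^{1/2},\qquad\lambda=\log n,\qquad r=\nu\lambda^{1/2},\qquad\delta=\nu\lambda,\qquad\text{so that }\gamma=\nu\lambda^{3/2}.$$

With sums and maxima over $i\in\mathcal W_m$, define

$$g_m=\frac1n\sum\xi_i,\qquad H_m(\theta)=\frac1n\sum\psi''(\eta_i+X_i^\top\theta)X_iX_i^\top,\qquad D_m(\theta)=H_m(\theta)-H_m(0),$$

$$T_m[u]=\frac1n\sum\psi'''(\eta_i)(X_i^\top u)X_iX_i^\top,\qquad|u|_m=\max|X_i^\top u|,\qquad\langle u\rangle_m=\gamma\|u\|+\nu^2|u|_m.$$

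Let $T=ET_m$ and $q(u)=T[u]u$. The forms $v^\top T[u]w$ and $v^\top T_m[u]w$ are symmetric in $(u,v,w)$, and $\|T[u]\|\le C\|u\|$. Finally, let

$$z_k=\frac1k\sum_{j\le k}g_{m_j}=\sum_{i=1}^N\omega_{ki}\xi_i.$$

A *window function* is a quantity computed from the data in $\mathcal W_m$ by a rule that does not depend on $m$. We write $W_m=\mathcal O(w)$ if $\|W_m\|\le G_mw$ for a window function $G_m$ with bounded moments of every order. The same $G_m$ must serve for all $\|\theta\|\le r$ and all $u\in\mathbb R^p$.

**Lemma 1.** *Let $X_1,\dots,X_s$ be independent copies of $X$, and let $t>0$.*

*(a) With probability at least $1-e^{-t}$, every non-empty $J\subset\{1,\dots,s\}$ satisfies*
$$\Big\|\sum_{i\in J}X_iX_i^\top\Big\|\le C\{p+t+|J|\log(es/|J|)\}.$$

*(b) If $f$ is a fixed function with $|f|\le1$ and $p+t\le s$, then with probability at least $1-2e^{-t}$,*
$$\Big\|s^{-1}\sum_if(X_i)X_iX_i^\top-Ef(X)XX^\top\Big\|\le C\{(p+t)/s\}^{1/2}.$$

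*Proof.* The norm of a symmetric matrix is at most twice its largest absolute quadratic form on a $1/4$-net of the sphere. Such a net can be chosen with at most $9^p$ points. For a unit $u$ and $|J|=j$, (C2) gives $P\{\sum_J(u^\top X_i)^2>C_0y\}\le2^je^{-y}$. Take $y=t+p\log9+j\log(4es/j)$. Summing over the net, over the at most $(es/j)^j$ sets, and over $j$ proves (a). Part (b) follows from the same net and Bernstein's inequality for sub-exponential variables (Vershynin, 2018, Section 2.8). ∎

In particular, $n^{-1}\sum_{\mathcal W_m}X_iX_i^\top=\mathcal O(1)$ and $\max_{\mathcal W_m}\|X_i\|^2=\mathcal O(p+\lambda)$.

The next lemma obtains negative moments from a small-ball condition. Mourtada (2022) proves results of this kind for unweighted Gram matrices.

**Lemma 2.** *Let $\Lambda_m=\sup_{\|\theta\|\le r}\|H_m(\theta)^{-1}\|$. There is a constant $C_1$ with $P(\Lambda_m>C_1)\le e^{-cn}$. Under (C4a), $\Lambda_m=\mathcal O(1)$.*

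*Proof.* Apply Lemma 1 with $t=c'n$ for a small constant $c'$. Outside an event of probability $3e^{-c'n}$, part (b) gives

$$n^{-1}\sum X_iX_i^\top1\{|\eta_i|\le\kappa\}\succeq2c_1I,$$

where $c_1>0$ does not depend on $c'$, and the bounds of part (a) hold. For $\|\theta\|\le r$, the set $J=\{i:|X_i^\top\theta|>1\}$ then has at most $Cr^2n=o(n)$ elements. Hence $n^{-1}\|\sum_JX_iX_i^\top\|\le Cc'+o(1)\le c_1$. It follows that $H_m(\theta)\succeq c_1\min_{|t|\le\kappa+1}\psi''(t)\,I$. This proves the first claim.

Now assume (C4a) and fix $j\ge1$. Let $\mathbb X$ have as rows the first $s=\lceil(2p+2j+1)/\alpha\rceil\le n$ covariate vectors of the window, and let $\sigma$ be its least singular value. Constants may now depend on $j$. By Lemma 1(a), $Ee^{l\|\mathbb X\|}\le C^p$ for each fixed $l$.

Let $0<t<1$. If $\sigma\le t$ and $\|\mathbb X\|\le1/t$, then some point $u$ of a $t^2$-net of the sphere has $\|\mathbb Xu\|\le2t$. Therefore

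$$P(\sigma\le t)\le P(\|\mathbb X\|>1/t)+(3/t^2)^p\{C_0(2t)^\alpha\}^s\le C^pt^{2j+1},$$

and so $E\sigma^{-2j}\le C^p$. By (C3), $\Lambda_m\le Cn\sigma^{-2}e^{C\|\mathbb X\|}$. Since $j$ is arbitrary and $p=o(n)$, every fixed moment of $\Lambda_m$ is at most $e^{o(n)}$. Thus $E\Lambda_m^j\le C_1^j+(E\Lambda_m^{2j})^{1/2}e^{-cn/2}=O(1)$. ∎

Set $\chi_m=1$ if (C4a) holds, and $\chi_m=1\{\Lambda_m\le C_1\}$ otherwise. In the second case, some visited window has $\chi_m=0$ with probability at most $\min(K,N)e^{-cn}$. In both cases,

$$P(\chi_{m_k}=1\text{ for all }k\le K)\to1.\tag{A1}$$

Let $\Omega_m(\theta)=H_m(\theta)^{-1}$ if $\chi_m=1$, and $\Omega_m(\theta)=0$ otherwise. Let $V_m=\Omega_m(0)g_m$. Lemma 2 gives $\Omega_m(\theta)=\mathcal O(1)$. The Marcinkiewicz–Zygmund inequality, applied to each coordinate, gives $g_m=\mathcal O(\nu)$. Hence $V_m=\mathcal O(\nu)$.

In the next two lemmas we drop the index $m$, except on $T_m$. The first of them separates a few large projections from the rest, a device used for example by Adamczak et al. (2010).

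**Lemma 3.** *For $\|\theta\|\le r$ and $u\in\mathbb R^p$,*

$$H(\theta)-I=\mathcal O(\delta),\qquad|V|=\mathcal O(\delta),\tag{A2}$$

$$T_m[u]-T[u]=\mathcal O(\delta\|u\|+\nu^2|u|),\qquad D(\theta)-T_m[\theta]=\mathcal O(\langle\theta\rangle),\tag{A3}$$

$$D(\theta)V=\mathcal O(\delta\|\theta\|),\qquad\{D(\theta)-T_m[\theta]\}V=\mathcal O(\langle\theta\rangle\|\theta\|).\tag{A4}$$

*Proof.* Under (C3b), $p$ is bounded. The entries of $H(0)-I$ and $T_m-T$ are centred averages of variables with bounded moments, so they are $\mathcal O(n^{-1/2})$. Taylor's theorem gives $D(\theta)=\mathcal O(\|\theta\|)$ and $D(\theta)-T_m[\theta]=\mathcal O(\|\theta\|^2)$. Also $|V|\le\|V\|\max\|X_i\|=\mathcal O(r)$. All the claims follow.

Assume (C3a) from now on. By Taylor's theorem, the claims hold with a factor $G$ equal to $n^{1/2}$ times a fixed polynomial in $\max\|X_i\|$ and $\|V\|$. This crude factor is $\mathcal O(n^C)$. By the Cauchy–Schwarz inequality, it is therefore enough to prove, for each fixed $l$, that the claims hold with a constant factor outside an event of probability $O(n^{-l})$. The constants below may depend on $l$.

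**Step 1.** By Lemmas 1 and 2, outside such an event we have $\Lambda\le C_1$, $\|H(0)-I\|\le C\delta$, $\|n^{-1}\sum X_iX_i^\top\|\le C$, and

$$\Big\|\sum_JX_iX_i^\top\Big\|\le C_2(p+|J|\lambda)\quad\text{for all }J.$$

Given such covariates, each $X_i^\top V$ is sub-Gaussian with variance proxy at most $C\|X_i\|^2/n\le C(p+\lambda)/n$. By a union bound, we may also assume $|V|\le C\{\lambda(p+\lambda)/n\}^{1/2}\le C\delta$.

Let $\zeta=C_3\lambda^{1/2}$, with $C_3$ large and $C_3^2\ge2C_2$. For a unit $u$, put $J_u=\{i:|X_i^\top u|>\zeta\}$. From $|J_u|\zeta^2\le C_2(p+|J_u|\lambda)$ we get $|J_u|\lambda\le p$. Hence, for any real numbers $f_i$,

$$\Big\|\frac1n\sum f_iX_iX_i^\top\Big\|\le C\max_{i\notin J_u}|f_i|+C\nu^2\max_{i\in J_u}|f_i|.\tag{A5}$$

**Step 2.** Let $\theta\ne0$, $u=\theta/\|\theta\|$ and $t_i=X_i^\top\theta$. We apply (A5) four times.

- The matrix $D(\theta)$ has $|f_i|\le C\min(1,|t_i|)$. Its norm is at most $C(\zeta r+\nu^2)\le C\delta$.
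- The matrix $D(\theta)-T_m[\theta]$ has $|f_i|\le C\min(|t_i|,t_i^2)$. Its norm is at most $C(\lambda r\|\theta\|+\nu^2|\theta|)=C\langle\theta\rangle$.
- The vector $D(\theta)V$ equals $n^{-1}\sum f_iX_iX_i^\top\theta$ with $|f_i|\le C|V|$. Its norm is at most $C\delta\|\theta\|$.
- The vector $\{D(\theta)-T_m[\theta]\}V$ has the same form with $|f_i|\le C|V||t_i|$. Its norm is at most $C\delta(\zeta\|\theta\|+\nu^2|\theta|)\|\theta\|\le C\langle\theta\rangle\|\theta\|$.

**Step 3.** It remains to bound $T_m[u]-T[u]$ for unit $u$. Replace $X^\top u$ in both matrices by its truncation to $[-\zeta,\zeta]$. By (A5), this changes $T_m[u]$ by at most $C\nu^2|u|$. By (C2), it changes $T[u]$ by at most $CP(|X^\top u|>\zeta)^{1/2}\le C/n$.

Apply Lemma 1(b) with $t=Cp\lambda$ at each of the at most $(3n)^p$ points of a $1/n$-net of the sphere. Outside an event of probability $O(n^{-l})$, the truncated difference has norm at most $C\zeta(p\lambda/n)^{1/2}\le C\delta$ on the whole net. Truncation is 1-Lipschitz, so moving from $u$ to a net point costs at most $Cn^{-1}(1+\max\|X_i\|)\le C\delta$. ∎

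The average score of the window at $\beta_0+\theta$ is $g-\int_0^1H(t\theta)\theta\,dt$. Thus, when $\chi=1$, a Newton step sends $\beta_0+\theta$ to $\beta_0+V+R(\theta)$, where

$$R(\theta)=\Omega(\theta)\Big[\int_0^1\{D(\theta)-D(t\theta)\}\theta\,dt-D(\theta)V\Big].\tag{A6}$$

We use (A6) as the definition of $R$ when $\chi=0$ as well.

**Lemma 4.** *Let $B=T[g]-\Omega(0)T_m[V]$. Then $V$ and $B$ have mean zero, $\Omega(\theta)-I=\mathcal O(\delta)$, $V-g=\mathcal O(\delta\nu)$ and $B=\mathcal O(\delta\nu)$. For $\|\theta\|\le r$, we have $R(\theta)=\mathcal O(\delta\|\theta\|)$ and*

$$R(\theta)=\tfrac12q(\theta)-T[g]\theta+B\theta+\mathcal O(\langle\theta\rangle\|\theta\|).\tag{A7}$$

*Proof.* Both $V$ and $B$ are linear in the $\varepsilon_i$, with coefficients that depend only on the covariates. They therefore have mean zero. By (A2) and $P(\chi=0)\le e^{-cn}$,

$$\Omega(\theta)-I=\Omega(\theta)\{I-H(\theta)\}-(1-\chi)I=\mathcal O(\delta).$$

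This gives $V-g=\mathcal O(\delta\nu)$. By (A2) and (A3), $T_m[V]=T[g]+\mathcal O(\delta\nu)$. Hence $T_m[V]=\mathcal O(\nu)$ and $B=\mathcal O(\delta\nu)$. The bound on $R$ follows from (A2), (A4) and (A6).

By (A3), $D(\theta)=T[\theta]+\mathcal O(\langle\theta\rangle)$. The integral in (A6), multiplied by $\Omega(\theta)$, is therefore $\frac12q(\theta)+\mathcal O(\langle\theta\rangle\|\theta\|)$. By (A4) and symmetry, $D(\theta)V=T_m[V]\theta+\mathcal O(\langle\theta\rangle\|\theta\|)$. Finally,

$$\Omega(\theta)-\Omega(0)=-\Omega(\theta)D(\theta)\Omega(0)=\mathcal O(\|\theta\|+\langle\theta\rangle),$$

so $\{\Omega(\theta)-\Omega(0)\}T_m[V]\theta=\mathcal O(\langle\theta\rangle\|\theta\|)$. These three facts give (A7). ∎

For a window function $W_m$, write $\overline W=M^{-1}\sum_mW_m$.

**Lemma 5.** *(a) Let $W_m$ be a centred vector-valued window function, and let $w_j\ge0$ be non-random. Then $E\|\overline W\|^2\le C\mu^2E\|W_1\|^2$ and*

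$$E\Big\|\sum_jw_jW_{m_j}\Big\|^2\le\Big\{\sum_jw_j^2+C\mu^2\Big(\sum_jw_j\Big)^2\Big\}E\|W_1\|^2.$$

*(b) $E\|\overline B\|^2\le C\gamma^2p/N$.*

*(c) With probability at least $1-1/n$, we have $M^{-1}\sum_m|u|_m^2\le C(\lambda+pn/N)\|u\|^2$ for all $u$.*

*(d) For every $k\ge1$, $E\|z_k\|^2\le Cp\tau_k^2$ and $E|z_k|_{m_{k+1}}^2\le C\lambda^2p\tau_k^2$.*

*Proof.* (a) A window meets fewer than $2n$ windows, and disjoint windows are independent. Expand the squares, and apply the Cauchy–Schwarz inequality to the overlapping pairs.

(b) Divide $\{1,\dots,M\}$ into its $n$ residue classes modulo $n$. Each class consists of at most $\lceil M/n\rceil$ disjoint windows. For independent centred $p\times p$ matrices $W_j$, symmetrisation and the matrix Khintchine inequality (see Tropp, 2016) give

$$E\Big\|\sum_jW_j\Big\|^2\le C\log(2p)\sum_jE\|W_j\|^2.$$

Use this within each class, and Minkowski's inequality across classes. We obtain $E\|\overline B\|^2\le C\lambda\mu^2\delta^2\nu^2=C\gamma^2p/N$.

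(c) Apply Lemma 1(a) to the whole sample with $t=\lambda$. Given $u$ and a residue class, choose in each of its windows an index that attains $|u|_m$. These indices are distinct, and there are at most $\lceil M/n\rceil$ of them. The sum of $|u|_m^2$ over the class is therefore at most $C(p+\lambda N/n)\|u\|^2$. Add over the $n$ classes and divide by $M$.

(d) The first bound follows from (a). For the second, we first show that $E|g_{m'}|_m^2\le C\delta^2$ for all $m$ and $m'$. Under (C3a), given the covariates, $X_i^\top g_{m'}$ is sub-Gaussian with variance proxy $Cn^{-2}\|X_i\|^2\|\sum_{\mathcal W_{m'}}X_jX_j^\top\|$. Thus $E|g_{m'}|_m^2\le C\lambda(p+\lambda)/n\le C\delta^2$. Under (C3b), use $|g_{m'}|_m\le\|g_{m'}\|\max_{\mathcal W_m}\|X_i\|$.

Now condition on the starting points, and write $z_k=z'+z''$, where $z'$ collects the windows disjoint from $\mathcal S_{k+1}$. Then $z'$ is independent of the data in $\mathcal S_{k+1}$, and its weights on the $\xi_i$ are no larger than those of $z_k$. By (C2), $E|z'|_{m_{k+1}}^2\le C\lambda E\|z_k\|^2$. Let $f$ be the fraction of the first $k$ windows that meet $\mathcal S_{k+1}$. Minkowski's inequality gives

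$$E|z''|_{m_{k+1}}^2\le C\delta^2Ef^2\le C\delta^2Ef\le C\lambda^2p/N.\qquad∎$$

**Lemma 6.** *Let $\omega,\omega'$ be non-random convex combinations of the vectors $n^{-1}1_{\mathcal W_m}$, and let $A$ be a non-random symmetric matrix with $\|A\|\le C$.*

*(a) $\|\omega\|^2\le1/n$ and $\max_i\omega_i^2\le2\|\omega\|^2/n$.*

*(b) $(\sum\omega_i\xi_i)^\top A(\sum\omega_i'\xi_i)$ has mean $\omega^\top\omega'\,\mathrm{tr}A$ and variance at most $Cp\|\omega\|^2\|\omega'\|^2$.*

*(c) The random weight vectors of Section 2.3 satisfy $E\iota_{k+1}^\top\omega_k\le1/M$ and $E\big|\|\omega_k\|^2-\tau_k^2\big|\le C\mu\tau_k^2$.*

*Proof.* (a) The first bound follows from convexity. The windows that contain $i$ have total coefficient $n\omega_i$. Hence $n\omega_i\le\sum_{|j-i|<n}\omega_j\le(2n)^{1/2}\|\omega\|$.

(b) The mean is immediate. The off-diagonal terms have variance at most $2\|A\|_F^2\|\omega\|^2\|\omega'\|^2$, and $\|A\|_F^2\le Cp$. By (a), the diagonal terms have variance at most $Cp^2\sum\omega_i^2\omega_i'^2\le C(p^2/n)\|\omega\|^2\|\omega'\|^2$.

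(c) We have $\|\omega_k\|^2=1/(nk)+k^{-2}\sum_{j\ne l}\iota_j^\top\iota_l$ and $0\le\iota_1^\top\iota_2\le1/n$. Moreover, $E(\iota_1^\top\iota_2\mid m_1)\le1/M$, with equality when $n\le m_1\le M-n+1$. This proves the first claim and gives

$$E\iota_1^\top\iota_2=\frac{1+O(\mu^2)}N,\qquad\mathrm{var}\{E(\iota_1^\top\iota_2\mid m_1)\}\le\frac{2n}{M^3},\qquad\mathrm{var}(\iota_1^\top\iota_2)\le\frac1{nM}.$$

Hence $E\|\omega_k\|^2=\tau_k^2\{1+O(\mu^2)\}$. Counting the pairs of terms that share one or two indices,

$$\mathrm{var}(\|\omega_k\|^2)\le C\Big(\frac n{kN^3}+\frac1{k^2nN}\Big)\le C\mu^2\tau_k^4.\qquad∎$$

## APPENDIX B. PROOF OF THE THEOREMS

### B.1 Proof of Theorem 1

We repeatedly use the elementary relations

$$\sum_{j\le k}\tau_j\le3k\tau_k,\qquad\sum_{k\le K}\tau_k^2=K\rho_K\ge\frac1n,\qquad\frac{\sqrt n\,\rho_K}{\tau_K}\le\frac{h_K}{\sqrt K}+\mu.\tag{B1}$$

The last one shows that $\sqrt p\,\rho_K=o(\tau_K)$. In particular, $p\rho_K=o(\tau_K)$ for bounded $p$.

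Let $G_m$ be one factor that serves for all the $\mathcal O$ bounds of Appendix A. Fix $L>1$. Let $\mathcal E$ be the event on which the inequality of Lemma 5(c) holds and

$$\chi_{m_1}=1,\qquad G_{m_1}\le L,\qquad\overline{G^2}\le L^2,\qquad\|\overline g\|\le L\sqrt{p/N},\qquad\|\overline B\|\le L\gamma\sqrt{p/N}.$$

By Lemma 5 and Markov's inequality, $\limsup P(\mathcal E^c)\le C/L^2$. It therefore suffices to prove $O_p$ bounds on $\mathcal E$, with constants that depend on $L$.

Let $\mathcal F_k$ be generated by the data and $m_1,\dots,m_k$. Then $\mathcal E\in\mathcal F_1$, and $m_{k+1}$ is uniform given $\mathcal F_k$. Write $\|W\|_{\mathcal E}=\{E(1_{\mathcal E}\|W\|^2)\}^{1/2}$. Steps 1–4 take place on $\mathcal E$.

**Step 1: the initial estimator.** All window quantities in this step refer to $m_1$. Since $L(\nu+\delta r)\le r$ for large $N$, the continuous map $\theta\mapsto V+R(\theta)$ sends the ball of radius $r$ into itself. By Brouwer's theorem, it has a fixed point $\theta_1$. The score vanishes at $\beta_0+\theta_1$, and the Hessian there is negative definite. By concavity, $\bar\beta_1=\beta_0+\theta_1$ is the unique MLE.

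We have $\|V\|\le C\nu$ and $\langle V\rangle\le C\gamma\nu$. By (A3) and Lemma 4, the average score at $\beta_0+V$ is

$$-\int_0^1D(tV)V\,dt=-\tfrac12q(g)+O(\gamma\nu^2).$$

This score also equals $\tilde H(\theta_1-V)$, where $\tilde H$ is the average of $H$ over the segment from $V$ to $\theta_1$. As $\|\tilde H-I\|\le L\delta$,

$$\theta_1-V_{m_1}=-\tfrac12q(z_1)+O(\gamma\nu^2).\tag{B2}$$

**Step 2: the whole path stays near $\beta_0$.** Write $\theta^\circ=\theta1\{\|\theta\|\le r\}$. For $k\ge2$, define

$$k\theta_k=(k-1)\theta_{k-1}+V_{m_k}+R_{m_k}(\theta_{k-1}^\circ).$$

By Lemma 4, $\|\theta_k\|\le(\nu+\delta r)k^{-1}\sum_{j\le k}G_{m_j}$ for every $k\ge1$. Given the data, the $G_{m_j}$ are independent, identically distributed and non-negative. Their running means form a reverse martingale, so Doob's inequality yields

$$P\Big(\mathcal E,\ \sup_{k\ge1}\|\theta_k\|>r\Big)\le\frac{\nu+\delta r}{r}\,EG_1\le C(\lambda^{-1/2}+\delta)\to0.$$

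Combine this with (A1). Outside a subset of $\mathcal E$ of vanishing probability, no truncation occurs, SOS is well defined, and $\theta_k=\bar\beta_k-\beta_0$ for all $k\le K$. In that case,

$$K\Delta_K=\theta_1-V_{m_1}+\sum_{k=1}^{K-1}R_{m_{k+1}}(\theta_k).\tag{B3}$$

**Step 3: first-order bounds.** Let $d_k=\theta_k-z_k$. Then

$$kd_k=\sum_{j\le k}(V_{m_j}-g_{m_j})+(\theta_1-V_{m_1})+\sum_{j<k}R_{m_{j+1}}(\theta_j^\circ).$$

Apply Lemma 5(a) to the first sum and (B2) to the middle term. In the last sum, condition the $j$th term on $\mathcal F_j$. This gives

$$\|d_k\|_{\mathcal E}\le C\delta\sqrt p\,\tau_k+\frac{L\delta}k\sum_{j<k}\|\theta_j\|_{\mathcal E}.$$

Since $\|z_k\|_{\mathcal E}\le C\sqrt p\,\tau_k$ and $L\delta\to0$, induction with (B1) shows that, for all $k$,

$$\|\theta_k\|_{\mathcal E}\le C\sqrt p\,\tau_k,\qquad\|d_k\|_{\mathcal E}\le C\delta\sqrt p\,\tau_k.$$

Next apply Lemma 5(d) to $z_k$, and Lemma 5(c) to $d_k$ conditionally on $\mathcal F_k$. We obtain

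$$\big\|\langle\theta_k\rangle_{m_{k+1}}\big\|_{\mathcal E}\le C\sqrt p\,\tau_k\{\gamma+\nu^2\lambda+\nu^2\delta(\lambda+pn/N)^{1/2}\}\le C\gamma\sqrt p\,\tau_k.$$

The last inequality uses $\nu^4pn/N=p^3/(nN)=O(1)$.

**Step 4: reduction to a quadratic form.** When no truncation occurs, (A7) gives

$$R_{m_{k+1}}(\theta_k)=\tfrac12q(z_k)-T[g_{m_{k+1}}]z_k+\Phi_k+\Psi_k,$$

where $\Phi_k=B_{m_{k+1}}\theta_k-T[g_{m_{k+1}}]d_k$ and

$$\|\Psi_k\|\le C\|d_k\|(\|\theta_k\|+\|z_k\|)+G_{m_{k+1}}\|\theta_k\|\langle\theta_k\rangle_{m_{k+1}}.$$

The right-hand side and $\Phi_k$ are defined on all of $\mathcal E$. We have $\|G_{m_{k+1}}\theta_k\|_{\mathcal E}\le L\|\theta_k\|_{\mathcal E}$. By Step 3 and the Cauchy–Schwarz inequality, the right-hand side has expectation at most $C\gamma p\tau_k^2$ on $\mathcal E$.

The conditional mean $E(\Phi_k\mid\mathcal F_k)=\overline B\theta_k-T[\overline g]d_k$ satisfies

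$$\|E(\Phi_k\mid\mathcal F_k)\|_{\mathcal E}\le C\gamma\sqrt{p/N}\,\sqrt p\,\tau_k\le C\gamma p\tau_k^2.$$

Also $\|\Phi_k\|_{\mathcal E}\le C\delta\nu\sqrt p\,\tau_k$. By orthogonality of martingale differences and (B1),

$$\Big\|\sum_{k<K}\{\Phi_k-E(\Phi_k\mid\mathcal F_k)\}\Big\|_{\mathcal E}\le C\delta p(K\rho_K/n)^{1/2}\le C\delta pK\rho_K.$$

Substituting these bounds and (B2) into (B3), we get

$$\|\Delta_K-Q_K\|=O_p(\gamma p\rho_K),\tag{B4}$$

where $KQ_K=-\frac12q(z_1)+\sum_{k=2}^K\{\frac12q(z_{k-1})-T[g_{m_k}]z_{k-1}\}$.

This sum telescopes, as in Welford's (1962) recursion for a sum of squares. Expanding $q(z_k)$ with $z_k=z_{k-1}+(g_{m_k}-z_{k-1})/k$ shows that

$$\tfrac12q(z_{k-1})-T[g_{m_k}]z_{k-1}=\frac{k-1}2q(z_{k-1})-\frac k2q(z_k)+\frac1{2k}q(g_{m_k}-z_{k-1}).$$

Consequently,

$$Q_K=-\tfrac12q(z_K)+\frac1{2K}\sum_{k=2}^K\frac{q(g_{m_k}-z_{k-1})}{k}.\tag{B5}$$

Since $E\|g_{m_k}-z_{k-1}\|^2\le Cp/n$, we have $E\|Q_K\|\le Cp\rho_K$. With (B4), this proves part 2.

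**Step 5: the bias.** Let $A=T[a]$. Then $\|A\|\le C$, $a^\top q(u)=u^\top Au$, and $\mathrm{tr}A=-2a^\top b$. In particular, $|a^\top b|\le Cp$. We expand $a^\top q(g_{m_k}-z_{k-1})$ into three terms. Lemmas 5(a) and 6 give

$$E\Big|\sum_{k=2}^K\frac1k\Big(g_{m_k}^\top Ag_{m_k}-\frac{\mathrm{tr}A}n\Big)\Big|\le\frac{C\sqrt p\,(1+\mu h_K)}n,$$

$$E|g_{m_k}^\top Az_{k-1}|\le\frac{Cp}N+C\sqrt{\frac pn}\,\tau_{k-1},$$

$$E\Big|z_{k-1}^\top Az_{k-1}-\frac{\mathrm{tr}A}{n(k-1)}\Big|\le\frac{C(\sqrt p+\mu p)}{n(k-1)}+\frac{Cp}N.$$

Sum the last two bounds with weights $1/k$, and use $1/N=\mu^2/n$. The three errors total at most $C(\sqrt p+\mu ph_K)/n$. The main terms add up to

$$\frac{\mathrm{tr}A}n\sum_{k=2}^K\frac1k\Big(1+\frac1{k-1}\Big)=\frac{h_{K-1}\,\mathrm{tr}A}n.$$

By (B4) and (B5),

$$a^\top\Delta_K=-\tfrac12z_K^\top Az_K-\frac{h_{K-1}}{nK}\,a^\top b+O_p\Big\{\frac{\sqrt p}{nK}+(\gamma+\mu)p\rho_K\Big\}.\tag{B6}$$

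Lemma 6 also gives $-\frac12z_K^\top Az_K=\tau_K^2a^\top b+O_p\{(\sqrt p+\mu p)\tau_K^2\}$. Since $\tau_K^2-h_{K-1}/(nK)=c_K$, part 3 follows.

**Step 6: the linear term.** By (A1), $-\bar U_K=K^{-1}\sum_kV_{m_k}$ with probability tending to one. Under (C4a), this holds almost surely. Conditioning on the covariates and using Lemma 4,

$$E\{a^\top(V_m-g_m)\}^2=n^{-1}E\big[a^\top\{\Omega_m(0)-I\}H_m(0)\{\Omega_m(0)-I\}a\big]\le C\delta^2/n.$$

By Lemma 5(a), $a^\top(K^{-1}\sum_kV_{m_k}-z_K)$ has $L^2$ norm $O(\delta\tau_K)$.

Given the starting points, $a^\top z_K/\|\omega_K\|$ is a sum of independent centred variables with total variance one. By Lemma 6(a), their third absolute moments add up to $O(n^{-1/2})$. The Berry–Esseen theorem and Lemma 6(c) now give $a^\top z_K/\tau_K\to_dN(0,1)$. The moment statements follow from $EV_m=0$ and $E(a^\top z_K)^2=E\|\omega_K\|^2\sim\tau_K^2$. This proves part 1. Parts 1 and 2 together give (2). ∎

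### B.2 Proof of Proposition 1

**Part 1.** Take $a=b/\|b\|$. Then $A=T[a]\ne0$, because its trace is non-zero. Every subsequence has a further subsequence along which $1/(N\rho_K)\to s\in[0,1]$. As $K\to\infty$, we have $1/(nK)=o(\rho_K)$. Hence $\tau_K^2/\rho_K\to s$ and $h_{K-1}/(nK\rho_K)\to1-s$.

By Step 6 and the Cramér–Wold device, $z_K/\tau_K\to_dZ\sim N(0,I_p)$. Then (B6) gives

$$a^\top\Delta_K/\rho_K\to_d-\tfrac s2Z^\top AZ-(1-s)\|b\|.$$

The limit is a non-zero constant if $s=0$, and a non-constant polynomial in $Z$ if $s>0$. In neither case does it have an atom at zero. Thus $\rho_K/\|\Delta_K\|$ is bounded in probability.

**Part 2.** Sufficiency is contained in Theorem 1. For necessity, suppose that $p\rho_K\ge c\tau_K$ along a subsequence. Since $\sqrt p\,\rho_K=o(\tau_K)$, we have $p\to\infty$ along it. The assumptions on $K$ give $|c_K|\asymp\rho_K$, so Theorem 1(3) yields $a^\top\Delta_K=c_Ka^\top b\{1+o_p(1)\}$.

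Along a further subsequence, $c_Ka^\top b/\tau_K$ has a non-zero, possibly infinite, limit. The statistic in (2) then either converges to a normal law with non-zero mean or diverges.

**Part 3.** Regard the whole sample as a single window of length $N$, with $\chi=1\{\Lambda\le C_1\}$. For a single window, the only parts of (C1) used in Lemmas 1–4, Lemma 6(a)–(b), and Steps 1 and 6 are $n\to\infty$ and $p\log^3n=o(n)$. These remain true with $N$ in place of $n$. Hence (B2) and Lemma 6(b) give

$$\sqrt N\,a^\top(\hat\beta_{\rm mle}-\beta_0)=Z_N+\frac{a^\top b+o_p(p)}{\sqrt N}+O_p(\sqrt{p/N}),\qquad Z_N\to_dN(0,1).\tag{B7}$$

Since $|a^\top b|\asymp p$, the claim follows as in Part 2. ∎

### B.3 Proof of Theorem 2

**Part 1.** For large $N$, we have $c_K<0$ at $K=\lceil N/n\rceil$. Therefore $c_{K_*-1}<0\le c_{K_*}$, and

$$0\le c_{K_*}\le c_{K_*}-c_{K_*-1}\le\frac{h_{K_*-1}-1}{nK_*(K_*-1)}\le\frac1{N(K_*-1)}\le\frac{C\mu^2}N.$$

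It follows that $K_*/\log K_*\sim N/n$. Hence $K_*\sim(N/n)\log(N/n)$, $\tau_{K_*}^2\sim1/N$ and $\rho_{K_*}\sim2/N$. By Theorem 1(3) and $|a^\top b|\le Cp$,

$$\sqrt N\,a^\top\Delta_{K_*}=O_p\big\{\sqrt{p/N}+(\gamma+\mu)p/\sqrt N\big\}.$$

The two assumptions on $p$ say precisely that $\gamma p/\sqrt N\to0$ and $\mu p/\sqrt N\to0$. Theorem 1(1) then gives the result.

**Part 2.** Apply Lemma 6(b) to each term of (B5), conditionally on the starting points. The conditional mean of $a^\top Q_K$ is $\hat c_Ka^\top b$. By Minkowski's inequality, its conditional standard deviation is at most $C\sqrt p\,\{\|\omega_K\|^2+h_K/(nK)\}$. Moreover, $\hat c_K=O_p(\rho_K)$. With (B4), we obtain

$$a^\top(\bar\beta_K-\beta_0)=-a^\top\bar U_K+\hat c_Ka^\top b+O_p(\sqrt p\,\rho_K+\gamma p\rho_K).$$

For $K=1$, we have $\hat c_1=1/n$, and this formula gives

$$a^\top(\bar\beta_1-\beta_0)=a^\top b/n+O_p(n^{-1/2}+\gamma p/n).$$

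Subtract $n\hat c_K$ times the second display from the first. The terms in $b$ cancel, leaving

$$(1-n\hat c_K)\,a^\top(\tilde\beta_K-\beta_0)=-a^\top\bar U_K+O_p(\sqrt n\,\rho_K+\gamma p\rho_K).$$

Since $K\to\infty$, (B1) gives $\sqrt n\,\rho_K=o(\tau_K)$. Also $n\hat c_K=O_p(h_K/K+\mu^2)=o_p(1)$. The limit now follows from Theorem 1(1).

Finally, $\tau_K$ and $\rho_K$ decrease in $K$. For $K\ge K_*$, we thus have $\tau_K^2\sim1/N$ and $\rho_K\asymp1/N$, so the condition $\gamma p\rho_K=o(\tau_K)$ becomes $p^3\log^3n=o(nN)$. ∎
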